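\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\numberwithin{equation}{section}

\begin{document}
\small

\title{\bf Log-concave random polytope spaces have the cotype\\ of their centroid bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $P$ be the absolute convex hull of $N$ independent samples from an isotropic log-concave measure $\mu$ on $\R^n$. Assume that $N/n$ exceeds an absolute constant, put $p=\ln(eN/n)$ and let $Z_p(\mu)$ be the $L_p$-centroid body of $\mu$.
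We prove that, with probability at least $1-C\exp(-c\sqrt{np})$, the normed spaces with unit balls $P$ and $Z_p(\mu)$ have the same cotype $q$ constant, up to absolute factors, for all $2\ls q<\infty$.
The proof rests on a theorem of Kashin type: with the same probability, the intersection of two independent copies of $P$ lies between two absolute multiples of $Z_p(\mu)$.
For products of a symmetric log-concave law and $p\ls n$ we obtain an explicit formula for the order of the cotype constants.
We also show that cotype is not inherited from the body which is sampled: when $p=o(\sqrt n)$, the worst possible order $p^{1/q}$ occurs for a body at distance $1+o(1)$ from the Euclidean ball.
\end{abstract}

\section{Introduction}

Fix an isotropic log-concave probability measure $\mu$ on $\R^n$ and draw $X_1,\ldots,X_N$ independently from it. The polytope $P_{N,n}^{\mu}:=\conv\{\pm X_1,\ldots,\pm X_N\}$ is the unit ball of a random normed space, which we denote by $X_{N,n}^{\mu}$.

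Huang and Tikhomirov \cite{HT26} showed that in the Gaussian case this space has finite cotype with dimension-free constants, provided that $\gamma=N/n$ stays between two constants larger than one.
Hmadi \cite{Hm26} proved a result of the same kind for every $\mu$ and every $\gamma\gr\gamma_0$, with a cotype exponent and a cotype constant which depend on $\gamma$ alone.

A bound which is uniform in $\mu$ cannot tell two measures apart. In this paper we ask how the cotype depends on the measure: \emph{which feature of $\mu$ determines the cotype constants of $X_{N,n}^{\mu}$?}
We answer this up to absolute factors, for every $\mu$ and every $N\gr\gamma_0n$. The constants are those of a single deterministic convex body, the $L_p$-centroid body of $\mu$ with $p=\ln(e\gamma)$. The geometric reason is that this body can be recovered by intersecting two independent copies of the polytope.

\subsection{Main results}

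For $2\ls q<\infty$, the cotype $q$ constant $C_q({\bf Y})$ of a normed space ${\bf Y}$ is the least $K$ such that all finite sequences in ${\bf Y}$ satisfy
$$\Big(\sum_{i}\|y_i\|^q\Big)^{1/q}\ls K\Big(\Exp_\sigma\Big\|\sum_{i}\sigma_iy_i\Big\|^2\Big)^{1/2},$$
where the $\sigma_i$ are independent random signs. In \cite{Hm26,HT26} the $q$-th moment is used on the right. By Kahane's inequality this lowers the constant by a factor of at most $C\sqrt q$.

The centroid body $Z_p(\mu)$ is defined by its support function
$$h_{Z_p(\mu)}(u):=\big(\Exp|\langle X_1,u\rangle|^p\big)^{1/p},$$
and ${\bf Z}_p^\mu$ denotes the normed space with unit ball $Z_p(\mu)$.
In all statements, $\gamma_0$ is a sufficiently large absolute constant, $c,C>0$ are absolute constants, and $a\simeq b$ means $ca\ls b\ls Ca$. Our standing assumption is
\begin{equation}\label{eq:standing}
\gamma:=N/n\gr\gamma_0,\qquad p:=\ln(e\gamma).
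\end{equation}

\begin{theorem}\label{thm:cotype}
Assume \eqref{eq:standing} and let $\mu$ be an isotropic log-concave probability measure on $\R^n$. With probability at least $1-C\exp(-c\sqrt{np})$,
$$c\,C_q({\bf Z}_p^\mu)\ls C_q(X_{N,n}^{\mu})\ls C\,C_q({\bf Z}_p^\mu)\qquad\hbox{for all }2\ls q<\infty.$$
\end{theorem}

Dafnis, Giannopoulos and Tsolomitis \cite{DGT09} discovered the inclusion $P_{N,n}^\mu\supset cZ_p(\mu)$; see also \cite{GKKMR22}. This inclusion does not explain Theorem~\ref{thm:cotype}, because it is far from reversible: for $p\ls cn$ the points $X_j$ have norm of order $\sqrt{n/p}$ in ${\bf Z}_p^\mu$. Our second result shows that it becomes reversible after one intersection.

\begin{theorem}\label{thm:kashin}
Assume \eqref{eq:standing} and let $\mu$ be an isotropic log-concave probability measure on $\R^n$. Let $P$ and $\widetilde P$ be independent copies of $P_{N,n}^\mu$.
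\begin{itemize}
\item[{\rm(i)}] With probability at least $1-C\exp(-c\sqrt{np})$,
$$cZ_p(\mu)\subset P\cap\widetilde P\subset CZ_p(\mu).$$
\item[{\rm(ii)}] For each fixed subspace $E$ with $\dim E\ls n/2$, with probability at least $1-C\exp(-c\sqrt{np})$,
$$cZ_p(\mu)\cap E\subset P\cap E\subset CZ_p(\mu)\cap E.$$
\end{itemize}
\end{theorem}

In the Gaussian case $Z_p(\mu)$ is a Euclidean ball, and Theorem~\ref{thm:kashin} is a form of the theorems of Kashin \cite{Kashin77} and Garnaev--Gluskin \cite{GG84}. Both of our theorems come from the following estimate for the matrix $A$ with columns $X_1,\ldots,X_N$.

\begin{theorem}\label{thm:matrix}
Assume \eqref{eq:standing} and let $\mu$ be an isotropic log-concave probability measure on $\R^n$. With probability at least $1-C\exp(-c\sqrt{np})$,
$$\|\beta\|_1+\|A\beta\|_{Z_p(\mu)}\simeq\|\beta\|_1+\sqrt{n/p}\,\|\beta\|_2\qquad\hbox{for all }\beta\in\R^N.$$
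\end{theorem}

In particular $\|A\beta\|_{Z_p(\mu)}\simeq\sqrt{n/p}\,\|\beta\|_2$ for all $\beta$ with at most $cn/p$ non-zero coordinates.
The Euclidean restricted isometry property of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPTJ11}, which is the input of \cite{Hm26}, holds up to sparsity $cn/p^2$, and this order cannot be improved for the exponential measure. Measuring $A\beta$ in the norm of the centroid body restores the Gaussian order for every $\mu$.
For a single column and $p\ls n$, the bound $\Exp\|X_1\|_{Z_p(\mu)}\ls C\sqrt{n/p}$ is due to Lata{\l}a and Nayar \cite{LN20}.

Let us compare Theorem~\ref{thm:cotype} with the earlier cotype estimates. In \cite{Hm26} the cotype exponent is of order $\exp(\gamma^C)$, the constant is polynomial in $\gamma$, and the probability is $1-C\gamma\exp(-cn^{1/4})$.
One always has $1\ls C_q({\bf Z}_p^\mu)\ls p^{1/q}$. So the worst case of Theorem~\ref{thm:cotype} already gives exponent $2$ and constant $C\sqrt{\ln(e\gamma)}$, and hence $\BM(E,\ell_\infty^k)\gr c\sqrt{k/p}$ for every $k$-dimensional subspace $E$ of $X_{N,n}^\mu$.
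In the best case, which includes all rotationally invariant measures, the constant is absolute. For $N\gr\gamma_0n$ this answers the first two problems in \cite[Section~1.4]{HT26}.
The point of Theorem~\ref{thm:cotype} is that it locates each individual measure between these extremes. For product measures the answer is explicit.

\begin{theorem}\label{thm:product}
Assume \eqref{eq:standing} and $p\ls n$. Let $\mu$ be the law of $n$ independent copies of a symmetric log-concave random variable $\xi$ of variance one. With probability at least $1-C\exp(-c\sqrt{np})$,
$$C_q(X_{N,n}^\mu)\simeq\max_{1\ls r\ls s\ls p}\Big(\frac sr\Big)^{1/q}\frac{\|\xi\|_{L_r}}{\|\xi\|_{L_s}}\qquad\hbox{for all }2\ls q<\infty.$$
\end{theorem}

For example, if $\xi$ has density proportional to $\exp(-|t/b|^\alpha)$ with $1\ls\alpha\ls\infty$, then $\|\xi\|_{L_r}\simeq r^{1/\alpha}$ and the formula becomes $p^{\max\{1/q-1/\alpha,0\}}$. Thus the cotype $q$ constants stay bounded over the whole range of $n$ and $N$ in the theorem precisely when $q\gr\alpha$.

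Theorem~\ref{thm:cotype} is invariant under invertible linear maps, so it applies to the uniform measure $\mu_K$ on any symmetric convex body $K$. The preceding example might suggest that a random polytope in $K$ inherits the cotype of $K$. This is false.

\begin{theorem}\label{thm:ball}
Assume \eqref{eq:standing} and $p\ls n/2$. There is a symmetric convex body $K$ with $B_2^n\subset K\subset(1+p/\sqrt n)B_2^n$ such that, with probability at least $1-C\exp(-c\sqrt{np})$, one has $C_q(X_{N,n}^{\mu_K})\simeq p^{1/q}$ for all $2\ls q<\infty$.
\end{theorem}

\subsection{Elements of the proof}

The main work is the upper bound for $\|A\beta\|_{Z_p(\mu)}$ in Theorem~\ref{thm:matrix}. We group the columns into blocks of sizes $1,2,4,\ldots$, up to $n/p$. The normalized signed sum over each block has norm of order $\sqrt{n/p}$, so treating the blocks separately loses a factor $\sqrt{\ln(en/p)}$. To avoid this loss we write each block sum as a small multiple of a point of $Z_p(\mu)$ plus a vector of Euclidean length $O(\sqrt n)$. We choose the latter vectors recursively, so that they are exactly orthogonal. Apart from a small net, the polar body $Z_p(\mu)^\circ$ has Euclidean radius $O(p^{-1/2})$, and Bessel's inequality then sums all the scales at once. The reverse bound is a volume argument based on the solution of the slicing problem.

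Theorem~\ref{thm:kashin}(i) follows because a point of $P\cap\widetilde P$ gives a vector in the kernel of the matrix formed by both samples. As a consequence ${\bf Z}_p^\mu$ embeds into the direct sum of two independent copies of $X_{N,n}^\mu$, which yields the lower bound in Theorem~\ref{thm:cotype}.
For the upper bound we split every Rademacher sum in $X_{N,n}^\mu$ into two Rademacher sums. One of them lifts to $\ell_1^N$, and the other is bounded in ${\bf Z}_p^\mu$.

Section~2 lists the results that we quote. In Section~3 we prove Theorem~\ref{thm:matrix} and define the event $\Omega$ on which the splitting is carried out in Section~4. The remaining theorems are proved in Section~5.

\section{Background}

\subsection{Notation and definitions}

We write $\|\cdot\|_r$ and $B_r^n$ for the norm and the unit ball of $\ell_r^n$, and $\|\xi\|_{L_r}=(\Exp|\xi|^r)^{1/r}$ for a random variable $\xi$.
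A symmetric convex body $K$ has gauge $\|\cdot\|_K$, support function $h_K$, polar $K^\circ$ and volume $|K|$.
The orthogonal projection onto a subspace $F$ is $\Proj_F$. For $v\in\R^N$ and $J\subset[N]:=\{1,\ldots,N\}$, the vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. The letter $G$ stands for a standard Gaussian vector in $\R^n$. Constants without a subscript may change from line to line.

A random vector is isotropic if it has mean zero and identity covariance. We write $Z_r(Y)$ for the centroid body of the law of $Y$. If $Y_j$ are independent, isotropic and log-concave, and $\sum_j\beta_j^2=1$, then $\sum_j\beta_jY_j$ is isotropic and log-concave.

From now on \eqref{eq:standing} is in force, $\mu$ is isotropic and log-concave, and
$$m:=n/p,\qquad Z:=Z_p(\mu),\qquad P:=P_{N,n}^\mu=A(B_1^N).$$
The number $m$ need not be an integer. Since $p\gr2$, we have $Z^\circ\subset B_2^n$.

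We shall use the volumetric fact that a $d$-dimensional symmetric convex body $K$ contains a set $\mathcal M$ of at most $5^d$ points with $K\subset\mathcal M+\frac12K$. We call such a set a half-net of $K$. It satisfies $h_K(y)\ls2\max_{v\in\mathcal M}\langle v,y\rangle$.

\subsection{Isotropic log-concave estimates}

By Borell's lemma \cite[Section~2.4]{BGVV14}, every log-concave random variable satisfies
\begin{equation}\label{eq:borell}
\|\xi\|_{L_s}\ls C\frac sr\|\xi\|_{L_r},\qquad 1\ls r\ls s.
\end{equation}
We quote three deeper results. The first is the slicing theorem of Klartag and Lehec, whose proof builds on a bound of Guan.

\begin{theorem}\label{thm:slicing}{\rm\cite{KL25}.}
The density of an isotropic log-concave random vector in $\R^n$ is bounded by $C^n$.
\end{theorem}

The second collects two estimates of Paouris; see also \cite[Chapter~5]{BGVV14}.

\begin{theorem}\label{thm:paouris}{\rm\cite{Paouris06,Paouris12}.}
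Let $Y$ be an isotropic log-concave random vector in $\R^n$ and let $\theta$ be uniform on $S^{n-1}$. Then $|Z_r(Y)|^{1/n}\ls C\sqrt{r/n}$ for $2\ls r\ls n$. For every integer $1\ls k<n$,
$$\big(\Exp\,h_{Z_k(Y)}(\theta)^{-k}\big)^{-1/k}\simeq\sqrt{k/n}\,\big(\Exp\|Y\|_2^{-k}\big)^{-1/k}.$$
\end{theorem}

Theorem~\ref{thm:slicing} gives $\Prob\{\|Y\|_2\ls t\sqrt n\}\ls(Ct)^n$ for all $t>0$. Together with $\Exp\|Y\|_2^2=n$, this shows that
\begin{equation}\label{eq:negative}
\big(\Exp\,h_{Z_k(Y)}(\theta)^{-k}\big)^{-1/k}\simeq\sqrt k\qquad\hbox{for integers }1\ls k\ls n/2.
\end{equation}

The third is a central limit theorem. Courtade, Fathi and Pananjady \cite[Theorem~4.1]{CFP19} proved it with $C$ replaced by the Poincar\'e constant of $\mu$. That constant is absolutely bounded by the solution of the Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem~1.1]{BKL26}, which builds on work of Song and Zhang.

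\begin{theorem}\label{thm:clt}
Let $Y$ be the sum of $s$ independent random vectors with law $\mu$, divided by $\sqrt s$. There is a coupling of $Y$ and $G$ with $\Exp\|Y-G\|_2^2\ls Cn/s$.
\end{theorem}

The next lemma records standard consequences of \eqref{eq:borell}.

\begin{lemma}\label{lem:scalar}
There is an absolute constant $\kappa\gr1$ with the following properties.
\begin{itemize}
\item[{\rm(a)}] If $\xi$ is log-concave, $r\gr1$ and $\|\xi\|_{L_r}\ls1$, then $\Exp\exp(r|\xi|/\kappa)\ls e^{2r}$.
\item[{\rm(b)}] Let $Y=s^{-1/2}\sum_{j\ls s}\varepsilon_jY_j$, where the $\varepsilon_j$ are fixed signs and the $Y_j$ are independent with law $\mu$. For $u\in Z^\circ$ we have $\Exp\exp(p\sqrt s\,|\langle Y,u\rangle|/\kappa)\ls e^{2ps}$. Moreover, for $r\gr ps$,
$$\Prob\Big\{|\langle Y,u\rangle|>\frac{3\kappa r}{p\sqrt s}\Big\}\ls e^{-r}\qquad\hbox{and}\qquad Z_r(Y)\subset\frac{3\kappa r}{p\sqrt s}\,Z.$$
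\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:borell} and Markov's inequality for the moment of order $2rt$, we can choose $\kappa$ so that $\Prob\{|\xi|>\kappa t\}\ls e^{-2rt}$ for $t\gr1$. Hence the expectation in (a) is at most $e^r+\int_1^\infty re^{-rt}\,dt\ls e^{2r}$.

The first claim in (b) follows from (a) by independence. It implies that $p\sqrt s\,|\langle Y,u\rangle|/\kappa$ exceeds $2ps+t$ with probability at most $e^{-t}$. The $L_r$-norm of this variable is therefore at most $2ps+\Gamma(r+1)^{1/r}\ls3r$, and both remaining claims follow.
\end{proof}

For product measures we use a description of centroid bodies due to Lata{\l}a and Wojtaszczyk.

\begin{theorem}\label{thm:LW}{\rm\cite[Section~3]{LW08}.}
Let $Y$ be a symmetric log-concave random vector and put $\Lambda_Y^*(x):=\sup_u\{\langle x,u\rangle-\ln\Exp e^{\langle Y,u\rangle}\}$. Then $cZ_r(Y)\subset\{\Lambda_Y^*\ls r\}\subset CZ_r(Y)$ for every $r\gr2$.
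\end{theorem}

\subsection{Banach-space preliminaries}

The constant $C_q({\bf Y})$ is non-increasing in $q$. A Rademacher average dominates $\max_i\|y_i\|$, so $1\ls C_q({\bf Y})\ls C_2({\bf Y})^{2/q}$. By John's theorem, $C_2({\bf Y})\ls\sqrt{\dim{\bf Y}}$.
Also, $C_2({\bf Y})$ is at most the type $2$ constant of ${\bf Y}^*$. The dual of ${\bf Z}_p^\mu$ is a subspace of $L_p(\mu)$, whose type $2$ constant is at most $\sqrt p$. Thus
\begin{equation}\label{eq:worst}
1\ls C_q({\bf Z}_p^\mu)\ls\min\{p,n\}^{1/q}.
\end{equation}
Write $C_q(K)$ for the constant of the space with unit ball $K$. Since $\|\cdot\|_{K\cap L}=\max\{\|\cdot\|_K,\|\cdot\|_L\}$, the triangle inequality in $\ell_q$ gives
\begin{equation}\label{eq:cap}
C_q(K\cap L)\ls C_q(K)+C_q(L).
\end{equation}
We use Khintchine's inequality in the form $(\sum_it_i^2)^{1/2}\ls\sqrt2\,\Exp_\sigma|\sum_i\sigma_it_i|$.
We also use Sudakov's inequality: if the points of a finite set $U\subset\R^n$ are at mutual Euclidean distances at least $\delta$, then $\Exp\max_{u\in U}\langle G,u\rangle\gr c\delta\sqrt{\ln|U|}$. See \cite{LT91} for type, cotype and these two inequalities.

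\section{The high-probability event}

\subsection{Two comparisons with the Euclidean ball}

The following lemma is a weak form of a covering estimate of Brazitikos \cite[Theorem~7.1]{Br26}, who obtains $Cp\ln(en/p)$ in place of $C\sqrt{np}$. As in his work, the idea is to compare normalized sums with a Gaussian vector. We include a proof because the weak form needs only Theorem~\ref{thm:clt}.

\begin{lemma}\label{lem:cover}
If $p\ls n$, there is a set $\mathcal N\subset Z^\circ$ with $\ln|\mathcal N|\ls C\sqrt{np}$ and $Z^\circ\subset\mathcal N+Cp^{-1/2}B_2^n$.
\end{lemma}

\begin{proof}
Let $t\gr1$ and let $U$ be a $tp^{-1/2}$-separated subset of $2Z^\circ\cap2tp^{-1/2}B_2^n$. Write $\ln|U|=px$, put $s:=\lceil t\sqrt m+x\rceil$ and let $Y$ be as in Theorem~\ref{thm:clt}. Jensen's inequality and the exponential moment in Lemma~\ref{lem:scalar}(b) give
$$\Exp\max_{u\in U}\langle Y,u\rangle\ls\frac{2\kappa(px+2ps)}{p\sqrt s}\ls6\kappa\sqrt s.$$
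By Sudakov's inequality and Theorem~\ref{thm:clt},
$$ct\sqrt x\ls\Exp\max_{u\in U}\langle G,u\rangle\ls6\kappa\sqrt s+Ct\sqrt{m/s}.$$
Since $t\sqrt m\ls s\ls2t\sqrt m+x$, we get $x\ls C\sqrt m/t+Cx/t^2$. Hence there is an absolute constant $t_0\gr1$ such that $\ln|U|\ls C\sqrt{np}/t$ whenever $t\gr t_0$.

Let $M(t)$ be the least number of Euclidean balls of radius $tp^{-1/2}$ with centers in $Z^\circ$ which cover $Z^\circ$. Take a ball of radius $2tp^{-1/2}$ centered at $v\in Z^\circ$, and a maximal $tp^{-1/2}$-separated subset of its intersection with $Z^\circ$. After translation by $-v$ this is a set $U$ as above. Therefore
$$M(t)\ls M(2t)\exp(C\sqrt{np}/t),\qquad t\gr t_0.$$
As $M(t)=1$ for $t\gr\sqrt p$, iteration gives $\ln M(t_0)\ls C\sqrt{np}$.
\end{proof}

For $F=\{0\}$ the next lemma is a special case of Zhang's comparison of weak and strong moments \cite{Zh26}. We give a direct proof from \eqref{eq:negative}. It averages the Laplace transform against a Gaussian measure, as in the PAC-Bayesian method (see, for example, \cite{Zhi24}). The freedom to avoid a prescribed subspace $F$ is what will produce orthogonality later.

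\begin{lemma}\label{lem:decomp}
There is an absolute constant $C_{\mathrm{dec}}$ with the following property. Let $Y$ be an isotropic log-concave random vector in $\R^n$, let $r\gr2$ be an integer and let $F$ be a subspace with $\dim F\ls r$. Then, with probability at least $1-2e^{-r}$,
$$Y\in C_{\mathrm{dec}}Z_r(Y)+C_{\mathrm{dec}}\sqrt n\,(B_2^n\cap F^\perp).$$
\end{lemma}

\begin{proof}
Write $Z_r:=Z_r(Y)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob\{|\langle Y,v\rangle|>e^a\}\ls e^{-ar},\qquad v\in Z_r^\circ,\ a>0.
\end{equation}
If $r>n/4$, a half-net of $Z_r^\circ$ has at most $e^{7r}$ points, and so $Y\in2e^8Z_r$ with probability at least $1-e^{-r}$. From now on let $r\ls n/4$.

Put $\zeta:=h_{Z_r}(\theta)^{-r}$, with $\theta$ uniform on the sphere. Apply \eqref{eq:negative} with $k=r$ and $k=2r$, and use $Z_{2r}\subset CZ_r$. This gives $\Exp\zeta\gr(C\sqrt r)^{-r}$ and $\Exp\zeta^2\ls(c\sqrt r)^{-2r}$. By the Paley--Zygmund inequality, $h_{Z_r}(\theta)\ls C\sqrt r$ with probability at least $e^{-Cr}$. The length and the direction of $G$ are independent, so
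$$\Prob\{h_{Z_r}(G)\ls C_1\sqrt{nr}\}\gr e^{-C_1r}$$
for an absolute constant $C_1$. Set $S:=\frac r{2\kappa}Z_r^\circ$ and $\tau:=\sqrt{r/n}/(2\kappa C_1)$, and let $\pi$ be the law of $\tau G$. The last display says that $\pi(S)\gr e^{-C_1r}$. Define
$$\Phi(y):=\int_{2S}e^{\langle x,y\rangle}\,d\pi(x).$$
Lemma~\ref{lem:scalar}(a) gives $\Exp\Phi(Y)\ls e^{2r}$. Thus $\Phi(Y)\ls e^{3r}$ with probability at least $1-e^{-r}$.
For $v\in S$ we restrict the integral to $v+S$ and use the symmetry of $S$ to obtain
$$\Phi(y)\gr e^{\langle v,y\rangle-\|v\|_2^2/(2\tau^2)}\int_Se^{\langle x,y-v/\tau^2\rangle}\,d\pi(x)\gr e^{\langle v,y\rangle-\|v\|_2^2/(2\tau^2)}\pi(S).$$
Take $v=\frac r{2\kappa}u$ with $u\in V_0:=Z_r^\circ\cap n^{-1/2}B_2^n$. Then $\|v\|_2^2/(2\tau^2)\ls C_1^2r/2$. Consequently $h_{V_0}(Y)\ls C$ with probability at least $1-e^{-r}$.

Now let $V:=\{u\in Z_r^\circ:\|\Proj_{F^\perp}u\|_2\ls n^{-1/2}\}$. Choose a set $\mathcal M\subset V$ of at most $5^{\dim F}\ls e^{2r}$ points whose projection is a half-net of $\Proj_FV$. Every $u\in V$ can be written as $u=v+\frac12u'+u''$ with $v\in\mathcal M$, $u'\in V$ and $u''\in F^\perp$. Here $u''\in\frac52V\cap F^\perp\subset\frac52V_0$. Therefore
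$$h_V(Y)\ls2\max_{v\in\mathcal M}\langle Y,v\rangle+5h_{V_0}(Y).$$
By \eqref{eq:markov} the maximum is at most $e^3$ with probability at least $1-e^{-r}$. This proves the lemma, because $V^\circ$ is the convex hull of $Z_r$ and $\sqrt n\,(B_2^n\cap F^\perp)$.
\end{proof}

\subsection{The matrix estimates}

The following proposition is the key estimate of the paper. Dyadic blocks of columns were used for the Euclidean norm in \cite{ALPTJ10}. Here no inner product is attached to the target norm, and we rely instead on the two lemmas above.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C_{\mathrm{up}}\gr1$ such that the event $\Omega_{\mathrm{up}}$ on which
\begin{equation}\label{eq:upper}
\|A\beta\|_Z\ls C_{\mathrm{up}}\big(\|\beta\|_1+\sqrt m\,\|\beta\|_2\big)\qquad\hbox{for all }\beta\in\R^N
\end{equation}
has probability at least $1-3\exp(-\sqrt{np})$.
\end{proposition}

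\begin{proof}
Suppose first that $p>n$. By Markov's inequality on a half-net of $Z^\circ$, all the $X_j$ lie in $2e^5Z$ outside an event of probability at most $N5^ne^{-5p}$. Since $N=ne^{p-1}$, this is at most $e^{-p}\ls\exp(-\sqrt{np})$, and \eqref{eq:upper} follows.

Now let $p\ls n$, so that $m\gr1$. Put $L:=\lfloor\log_2m\rfloor$ and let $\mathcal N$ be the set from Lemma~\ref{lem:cover}.

\smallskip\noindent\emph{Step 1: chains.}
For $0\ls l\ls L$, a chain of level $l$ is a sequence of disjoint sets $I_0,\ldots,I_l\subset[N]$ with $|I_i|=2^i$, together with a sign $\varepsilon_j$ for each $j$ in their union. The number of such chains is at most
$$\prod_{i=0}^l\big(2eN/2^i\big)^{2^i}\ls\exp\big(5\cdot2^l\ln(eN/2^l)\big).$$
Define
$$r_l:=\big\lceil6\cdot2^l\ln(eN/2^l)+\ln|\mathcal N|+\sqrt{np}\,\big\rceil,\qquad\rho_l:=\frac{r_l}{p\,2^{l/2}}.$$
The number $\ln(eN/2^l)=p+\ln p+\ln(m/2^l)$ lies between $p$ and $2p\ln(em/2^l)$. Hence $r_l\gr p2^l$. Since $\ln|\mathcal N|\ls C\sqrt{np}=Cp\sqrt m$, we also have
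\begin{equation}\label{eq:rho}
\sum_{l=0}^L\rho_l^2\ls C\sum_{l=0}^L\Big(2^l\ln^2(em/2^l)+\frac m{2^l}\Big)\ls Cm.
\end{equation}

\smallskip\noindent\emph{Step 2: orthogonal parts.}
For a chain ${\bf c}$ of level $l$ put $Y_{\bf c}:=2^{-l/2}\sum_{j\in I_l}\varepsilon_jX_j$. We define random vectors $W_{\bf c}$ by induction on the level. Let $F_{\bf c}$ be the span of the $l$ vectors $W_{{\bf c}'}$, where ${\bf c}'$ runs over the proper initial segments of ${\bf c}$. Let $W_{\bf c}$ be a point of $C_{\mathrm{dec}}\sqrt n\,(B_2^n\cap F_{\bf c}^\perp)$ which is nearest to $Y_{\bf c}$ in $\|\cdot\|_Z$. In case of a tie, take the nearest point of least Euclidean norm.

The subspace $F_{\bf c}$ depends only on the columns indexed by $I_0\cup\cdots\cup I_{l-1}$, so it is independent of $Y_{\bf c}$. Its dimension is at most $l\ls r_l$. Condition on these columns and apply Lemmas~\ref{lem:decomp} and~\ref{lem:scalar}(b) with $r=r_l$ and $s=2^l$. Outside an event of probability at most $(2+|\mathcal N|)e^{-r_l}$ we get
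\begin{equation}\label{eq:chain}
\|Y_{\bf c}-W_{\bf c}\|_Z\ls C\rho_l\qquad\hbox{and}\qquad\max_{v\in\mathcal N}|\langle Y_{\bf c},v\rangle|\ls C\rho_l.
\end{equation}
By the choice of $r_l$, the probability that \eqref{eq:chain} fails for some chain is at most
$$3\exp(-\sqrt{np})\sum_{l\gr0}\exp(-2^l)\ls3\exp(-\sqrt{np}).$$

\smallskip\noindent\emph{Step 3: summing the scales.}
Assume that \eqref{eq:chain} holds for all chains, and fix $u\in Z^\circ$. Let $\xi_1\gr\cdots\gr\xi_N$ be the numbers $|\langle X_j,u\rangle|$ in decreasing order. For $l\ls L$, let $I_l$ consist of the indices occupying positions $2^l,\ldots,2^{l+1}-1$, and let $\varepsilon_j$ be the sign of $\langle X_j,u\rangle$. Denote by $Y_l$ and $W_l$ the vectors attached to the initial segment of level $l$ of this chain. The vectors $W_0,\ldots,W_L$ are pairwise orthogonal and have length at most $C_{\mathrm{dec}}\sqrt n$.

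Write $u=v+w$ with $v\in\mathcal N$ and $\|w\|_2\ls Cp^{-1/2}$. Then $w\in2Z^\circ$, and \eqref{eq:chain} gives
$$|\langle Y_l,u\rangle|\ls|\langle Y_l,v\rangle|+2\|Y_l-W_l\|_Z+|\langle W_l,w\rangle|\ls C\rho_l+|\langle W_l,w\rangle|.$$
By \eqref{eq:rho} and Bessel's inequality,
$$\sum_{l=0}^L\langle Y_l,u\rangle^2\ls Cm+Cn\|w\|_2^2\ls Cm.$$
Put $k:=2^{L+2}-1$, so that $m\ls k\ls4m\ls N$. We have $\xi_1=\langle Y_0,u\rangle$, and $\xi_i\ls2^{-l/2}\langle Y_l,u\rangle$ for $2^{l+1}\ls i<2^{l+2}$. Therefore
$$\sum_{i\ls k}\xi_i^2\ls3\sum_{l=0}^L\langle Y_l,u\rangle^2\ls Cm.$$
In particular $\xi_i\ls C$ for $i>k$. In the sum $\langle A\beta,u\rangle=\sum_j\beta_j\langle X_j,u\rangle$, use the Cauchy--Schwarz inequality on the first $k$ positions and this uniform bound on the others. We obtain $\langle A\beta,u\rangle\ls C\sqrt m\,\|\beta\|_2+C\|\beta\|_1$. Taking the supremum over $u\in Z^\circ$ proves \eqref{eq:upper}.
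\end{proof}

The reverse estimate follows the usual scheme of a net combined with a small-ball bound. It loses nothing because $|Z|^{1/n}\ls C/\sqrt m$.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_{\mathrm{low}}$ such that the event $\Omega_{\mathrm{low}}$ on which
\begin{equation}\label{eq:lower}
\sqrt m\,\|\beta\|_2\ls C_{\mathrm{low}}\big(\|\beta\|_1+\|A\beta\|_Z\big)\qquad\hbox{for all }\beta\in\R^N
\end{equation}
satisfies $\Prob(\Omega_{\mathrm{up}}\setminus\Omega_{\mathrm{low}})\ls\exp(-\sqrt{np})$.
\end{proposition}

\begin{proof}
For $m<1$ the inequality is trivial. Let $m\gr1$, put $k:=\lceil m\rceil\ls2m$ and let $\mathcal G:=B_1^N\cap k^{-1}\mathbb Z^N$. Since $\ln(3eN/k)\ls\ln3+p+\ln p\ls3p$,
$$|\mathcal G|\ls\binom{2N+k}k\ls(3eN/k)^k\ls e^{6n}.$$
For $b\neq0$ the vector $Ab/\|b\|_2$ is isotropic and log-concave. Theorems~\ref{thm:slicing} and~\ref{thm:paouris} give
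$$\Prob\{\|Ab\|_Z\ls3C_{\mathrm{up}}\}\ls C^n\Big(\frac{3C_{\mathrm{up}}}{\|b\|_2}\Big)^n|Z|\ls\Big(\frac{C_2}{\sqrt m\,\|b\|_2}\Big)^n$$
with an absolute constant $C_2$. Hence, outside an event of probability at most $e^{-n}\ls\exp(-\sqrt{np})$, every $b\in\mathcal G$ with $\|Ab\|_Z\ls3C_{\mathrm{up}}$ satisfies $\sqrt m\,\|b\|_2\ls e^7C_2$.

Assume this and \eqref{eq:upper}, and let $\|\beta\|_1+\|A\beta\|_Z\ls1$. Round the coordinates of $\beta$ toward zero to obtain $b\in\mathcal G$. Then $\|\beta-b\|_1\ls1$ and $\|\beta-b\|_\infty\ls1/k$, so $\|\beta-b\|_2\ls m^{-1/2}$. By \eqref{eq:upper}, $\|Ab\|_Z\ls1+2C_{\mathrm{up}}\ls3C_{\mathrm{up}}$. It follows that $\sqrt m\,\|\beta\|_2\ls e^7C_2+1$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove Theorem~\ref{thm:matrix}.

\subsection{The inner inclusion}

The last ingredient is the inclusion of \cite{DGT09}. We recall a short proof, in the spirit of \cite{GKKMR22}, which covers non-symmetric measures and all $N\gr\gamma_0n$.

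\begin{proposition}\label{prop:inner}
There is an absolute constant $c_{\mathrm{in}}>0$ such that the event $\Omega_{\mathrm{in}}:=\{c_{\mathrm{in}}Z\subset P\}$ has probability at least $1-2\exp(-\sqrt{np})$.
\end{proposition}

\begin{proof}
Let $h_Z(u)=1$, $\xi:=\langle X_1,u\rangle$ and $r:=c_1p$. Choose the absolute constant $c_1$ small, and then $\gamma_0$ large, so that in particular $r\gr1$. By \eqref{eq:borell} we have $\|\xi\|_{L_r}\gr2c_{\mathrm{in}}$ for an absolute constant $c_{\mathrm{in}}>0$. The Paley--Zygmund inequality for $|\xi|^r$ gives
$$\Prob\{|\xi|\gr c_{\mathrm{in}}\}\gr\frac14\Big(\frac{\|\xi\|_{L_r}}{\|\xi\|_{L_{2r}}}\Big)^{2r}\gr e^{-Cr}>2\gamma^{-1/2}.$$
So one of the half-spaces $\{x:\pm\langle x,u\rangle\gr c_{\mathrm{in}}\}$ has measure greater than $\varepsilon:=\gamma^{-1/2}$.

The class of half-spaces has VC dimension $d=n+1$. By the $\varepsilon$-net theorem \cite{BEHW89}, for $N\gr\max\{d,8/\varepsilon\}$ the probability that the sample misses some half-space of measure greater than $\varepsilon$ is at most $2(2eN/d)^d2^{-\varepsilon N/2}$. For large $\gamma_0$ this is at most
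$$2(2e\gamma)^{2n}2^{-n\sqrt\gamma/2}\ls2\exp(-n\sqrt\gamma/4)\ls2\exp(-\sqrt{np}).$$
If no such half-space is missed, then $h_P\gr c_{\mathrm{in}}h_Z$.
\end{proof}

\section{Deterministic estimates on \texorpdfstring{$\Omega$}{Omega}}

Set $\Omega:=\Omega_{\mathrm{up}}\cap\Omega_{\mathrm{low}}\cap\Omega_{\mathrm{in}}$, so that $\Prob(\Omega)\gr1-6\exp(-\sqrt{np})$. In this section the sample is a fixed point of $\Omega$. For $f:\{-1,1\}^k\to\R^N$ we write $\|f\|_{L_2(\ell_r)}:=(\Exp_\sigma\|f(\sigma)\|_r^2)^{1/2}$.

The next proposition has two sources. Kislyakov \cite{Kis76} and Pisier \cite{Pisier78} studied quotients of $L_1$ by reflexive subspaces, and Rademacher sums are known to lift through quotient maps with $K$-convex kernel \cite{Pisier82}. Our use of the noise operator comes from this circle of ideas. The constants in such lifting theorems depend on the kernel, and thus on $\gamma$. We avoid this dependence by lifting only on a set $J$ of at most $m$ columns. A small exceptional set of columns, chosen differently, is also central in \cite{HT26,Hm26}.

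\begin{proposition}\label{prop:split}
On $\Omega$, let $y_1,\ldots,y_k\in\R^n$ satisfy $\Exp_\sigma\|\sum_i\sigma_iy_i\|_P^2\ls1$. Then $y_i=Ax_i+z_i$ for some $x_i\in\R^N$ and $z_i\in\R^n$ with
$$\sum_{j=1}^N\Big(\sum_{i=1}^kx_{ij}^2\Big)^{1/2}\ls C\qquad\hbox{and}\qquad\Exp_\sigma\Big\|\sum_{i=1}^k\sigma_iz_i\Big\|_Z^2\ls C.$$
\end{proposition}

\begin{proof}
For each $\sigma$ choose $f(\sigma)\in\R^N$ of minimal $\ell_1$-norm with $Af(\sigma)=\sum_i\sigma_iy_i$. Then $\|f\|_{L_2(\ell_1)}\ls1$. Put
$$b_i:=\Exp_\sigma\sigma_if(\sigma),\qquad g(\sigma):=\sum_i\sigma_ib_i,\qquad h:=f-g.$$
We have $Ab_i=y_i$. So $h$ takes values in $\Ker A$, and its Walsh expansion has no terms of degree one.

Let $T$ be the operator which multiplies the Walsh coefficients of degree $d$ by $2^{-d}$. It is convolution with a probability measure, and hence a contraction on $L_2(\ell_1)$. Since $Tg=g/2$, the function
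$$v:=Tf-\tfrac12f=Th-\tfrac12h$$
takes values in $\Ker A$ and satisfies $\|v\|_{L_2(\ell_1)}\ls3/2$. By \eqref{eq:lower}, $\|v\|_{L_2(\ell_2)}\ls C/\sqrt m$. As $|2^{-d}-\frac12|\gr\frac14$ for $d\neq1$, Parseval's identity gives
\begin{equation}\label{eq:h}
\|h\|_{L_2(\ell_2)}\ls4\|v\|_{L_2(\ell_2)}\ls C/\sqrt m.
\end{equation}

Let $f_j,g_j,h_j$ be the coordinate functions, and put $a_j:=\Exp_\sigma|f_j|$ and $\eta_j:=\|h_j\|_{L_2}$. Then $\sum_ja_j\ls1$ and $\sum_j\eta_j^2\ls C/m$. Khintchine's inequality gives
$$\|g_j\|_{L_2}\ls\sqrt2\,\Exp_\sigma|g_j|\ls\sqrt2\,(a_j+\eta_j).$$
Let $J:=\{j:a_j>1/m\}$. Then $|J|\ls m$ and $\sum_{j\notin J}a_j^2\ls1/m$. Consequently
\begin{equation}\label{eq:g}
\sum_{j\in J}\|g_j\|_{L_2}\ls C\qquad\hbox{and}\qquad\sum_{j\notin J}\|g_j\|_{L_2}^2\ls C/m.
\end{equation}

Define $x_i:=(b_i)_J$ and $z_i:=y_i-Ax_i$. The first inequality in \eqref{eq:g} is the claim about the $x_i$. Moreover $\sum_i\sigma_iz_i=Aw(\sigma)$, where
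$$w:=f-g_J=h+g_{J^c}.$$
The first expression for $w$ and \eqref{eq:g} give $\|w\|_{L_2(\ell_1)}\ls C$. The second expression, together with \eqref{eq:h} and \eqref{eq:g}, gives $\|w\|_{L_2(\ell_2)}\ls C/\sqrt m$. The claim about the $z_i$ now follows from \eqref{eq:upper}.
\end{proof}

\begin{corollary}\label{cor:upper}
On $\Omega$ one has $C_q(P)\ls C\,C_q(Z)$ for all $2\ls q<\infty$.
\end{corollary}

\begin{proof}
Let $y_i,x_i,z_i$ be as in Proposition~\ref{prop:split}. Since $c_{\mathrm{in}}Z\subset P$, we have $\|y_i\|_P\ls\|x_i\|_1+c_{\mathrm{in}}^{-1}\|z_i\|_Z$. By Minkowski's inequality,
$$\Big(\sum_i\|x_i\|_1^q\Big)^{1/q}\ls\Big(\sum_i\|x_i\|_1^2\Big)^{1/2}\ls\sum_j\Big(\sum_ix_{ij}^2\Big)^{1/2}\ls C.$$
Also $(\sum_i\|z_i\|_Z^q)^{1/q}\ls C\,C_q(Z)$. The result follows because $C_q(Z)\gr1$.
\end{proof}

\section{Proofs of the main theorems}

We begin with the geometric statement. In each part, \eqref{eq:lower} is applied to an auxiliary matrix and \eqref{eq:upper} is applied to $A$.

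\begin{proof}[Proof of Theorem~\ref{thm:kashin}]
The left inclusions follow from Proposition~\ref{prop:inner}. For the right inclusions we work on $\Omega_{\mathrm{up}}$.

(i) Let $\widetilde A$ be the matrix which generates $\widetilde P$. The $n\times2N$ matrix $[A\ \widetilde A]$ has parameter $p+\ln2\in[p,2p]$. With probability at least $1-4\exp(-\sqrt{np})$ it satisfies its own version of \eqref{eq:lower}.
Let $y=A\beta=\widetilde A\widetilde\beta$ with $\beta,\widetilde\beta\in B_1^N$. Then $(\beta,-\widetilde\beta)$ lies in the kernel of $[A\ \widetilde A]$, and so $\sqrt{m/2}\,\|\beta\|_2\ls2C_{\mathrm{low}}$. By \eqref{eq:upper}, $\|y\|_Z\ls C$.

(ii) The columns of $\Proj_{E^\perp}A$ are independent, identically distributed, isotropic and log-concave in a space of dimension $n'\in[n/2,n]$. The corresponding parameter $\ln(eN/n')$ again lies in $[p,2p]$. With probability at least $1-4\exp(-\sqrt{np/2})$ this matrix satisfies its own version of \eqref{eq:lower}.
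If $y=A\beta\in E$ with $\beta\in B_1^N$, then $\Proj_{E^\perp}A\beta=0$. Hence $\sqrt{m/4}\,\|\beta\|_2\ls C_{\mathrm{low}}$, and \eqref{eq:upper} gives $\|y\|_Z\ls C$.
\end{proof}

The lower bound for the cotype constants uses independence: two copies are unlikely to have small constants together, so a single copy is unlikely to have a small constant.

\begin{proof}[Proof of Theorem~\ref{thm:cotype}]
The upper bound is Corollary~\ref{cor:upper}. By Theorem~\ref{thm:kashin}(i) and \eqref{eq:cap}, there is an absolute constant $C_3$ such that
\begin{equation}\label{eq:two}
C_q(Z)\ls C_3\max\{C_q(P),C_q(\widetilde P)\}\qquad\hbox{for all }q,
\end{equation}
outside an event of probability at most $\varepsilon:=C\exp(-c\sqrt{np})$.

Let $Q_i:=\{q:2^i\ls C_q(Z)<2^{i+1}\}$. By \eqref{eq:worst}, the sets $Q_i$ with integer $0\ls i\ls\log_2n$ cover $[2,\infty)$. Let $B_i$ be the event that $C_q(P)<2^i/C_3$ for some $q\in Q_i$, and let $\widetilde B_i$ be the same event for $\widetilde P$.
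Suppose that both occur, with exponents $q$ and $\widetilde q$. Cotype constants are non-increasing in the exponent, so \eqref{eq:two} fails at $\max\{q,\widetilde q\}\in Q_i$. By independence, $\Prob(B_i)^2\ls\varepsilon$.

Thus the union of the events $B_i$ has probability at most $(1+\log_2n)\sqrt\varepsilon\ls C\exp(-c\sqrt{np})$. Outside this union, $C_q(P)\gr C_q(Z)/(2C_3)$ for all $q$.
\end{proof}

The two remaining theorems are now deterministic computations. The first is a standard concavity argument for Orlicz norms, which we carry out in order to keep the constants absolute.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Put $\Lambda(\lambda):=\ln\Exp e^{\lambda\xi}$ and
$$a(r):=\inf_{\lambda>0}\frac{r+\Lambda(\lambda)}\lambda,\qquad r\gr0.$$
The function $a$ is concave and non-decreasing, $a(0)=0$, and $\Lambda_\xi^*(t)\ls r$ exactly when $|t|\ls a(r)$.
Theorem~\ref{thm:LW} in dimension one gives $a(r)\simeq\|\xi\|_{L_r}$ for $r\gr2$, and hence for $r\gr1$. Since $\Lambda$ is convex and $\Lambda(\lambda)\simeq\lambda^2$ for $|\lambda|\ls c$, we have $a(r)\simeq\sqrt r$ for $r\ls1$. As $q\gr2$, it follows that
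$$D:=\sup_{0<r\ls s\ls p}\Big(\frac sr\Big)^{1/q}\frac{a(r)}{a(s)}\simeq\max_{1\ls r\ls s\ls p}\Big(\frac sr\Big)^{1/q}\frac{a(r)}{a(s)}\simeq\max_{1\ls r\ls s\ls p}\Big(\frac sr\Big)^{1/q}\frac{\|\xi\|_{L_r}}{\|\xi\|_{L_s}}.$$
By Theorem~\ref{thm:LW} in dimension $n$, the body $Z$ is equivalent, up to absolute factors, to
$$B:=\Big\{x\in\R^n:\ |x_j|\ls a(r_j)\hbox{ for some }r_j\gr0\hbox{ with }\sum_jr_j\ls p\Big\}.$$
In view of Theorem~\ref{thm:cotype} it suffices to show that $C_q(B)\simeq D$.

For the lower bound fix $1\ls r\ls s\ls p$, and put $k:=\lfloor s/r\rfloor$ and $\ell:=\lfloor p/s\rfloor$. Then $k\ell\ls p/r\ls n$ and $p/\ell\ls2s$. The indicator of a set of $j$ coordinates has $B$-norm $1/a(p/j)$. Testing the cotype inequality on the indicators of $k$ disjoint sets of size $\ell$ gives
$$C_q(B)\gr k^{1/q}\,\frac{a(p/(k\ell))}{a(p/\ell)}\gr k^{1/q}\,\frac{a(r)}{a(2s)}\gr\frac14\Big(\frac sr\Big)^{1/q}\frac{a(r)}{a(s)}.$$

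For the upper bound let $y_1,\ldots,y_k$ be non-zero vectors. Put $x_j:=(\sum_i|y_{ij}|^q)^{1/q}$, normalize so that $\|x\|_B=1$, and discard the coordinates with $x_j=0$. Choose $r_j>0$ with $x_j\ls a(r_j)$ and $\sum_jr_j\ls p$. Define
$$\lambda_i:=\Big(\frac1p\sum_jr_j\frac{|y_{ij}|^q}{x_j^q}\Big)^{1/q},\qquad s_{ij}:=r_j\frac{|y_{ij}|^q}{\lambda_i^qx_j^q}.$$
Then $\sum_i\lambda_i^q\ls1$ and $\sum_js_{ij}=p$ for each $i$. By the definition of $D\gr1$ and the concavity of $a$,
$$\frac{|y_{ij}|}{\lambda_i}\ls\Big(\frac{s_{ij}}{r_j}\Big)^{1/q}a(r_j)\ls D\,a(\max\{r_j,s_{ij}\})\ls2D\,a\Big(\frac{r_j+s_{ij}}2\Big).$$
Hence $\|y_i\|_B\ls2D\lambda_i$, and so $(\sum_i\|y_i\|_B^q)^{1/q}\ls2D$. On the other hand, $x_j\ls\sqrt2\,\Exp_\sigma|\sum_i\sigma_iy_{ij}|$ by Khintchine's inequality. Since $B$ is unconditional, $1=\|x\|_B\ls\sqrt2\,\Exp_\sigma\|\sum_i\sigma_iy_i\|_B$. Thus $C_q(B)\ls2\sqrt2\,D$.
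\end{proof}

The last construction uses the fact that a marginal of dimension $k$ of the Euclidean ball lives at scale $\sqrt{k/n}$. A perturbation of the ball at that scale is therefore visible in the centroid body.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Put $k:=\lfloor p\rfloor$, $\delta:=\sqrt{k/n}$ and
$$K:=B_2^n+\big(\delta B_\infty^k\times\{0\}\big).$$
Then $B_2^n\subset K\subset(1+k/\sqrt n)B_2^n$. Let $Y$ consist of the first $k$ coordinates of a uniform point of $K$. Its density is proportional to
$$\varphi(x):=\Big(1-\sum_{i\ls k}(|x_i|-\delta)_+^2\Big)_+^{(n-k)/2}.$$
Let $\psi(t):=\exp(-\frac n4(|t|-\delta)_+^2)$. Since $k\ls n/2$, we have ${\bf 1}_{\delta B_\infty^k}(x)\ls\varphi(x)\ls\prod_i\psi(x_i)$. Also $\int\psi=2\delta+\sqrt{4\pi/n}\ls6\delta$. Hence $(2\delta)^k\ls\int\varphi\ls(6\delta)^k$.

For any signs $\varepsilon_i$, the event that $\varepsilon_iY_i\gr\delta/2$ for all $i\ls k$ therefore has probability at least $12^{-k}$. This gives $\|\langle Y,u\rangle\|_{L_k}\gr\delta\|u\|_1/24$ for $u\in\R^k$.
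In the other direction, let $\zeta$ have density proportional to $\psi$. The density of $Y$ is at most $3^k$ times the joint density of $k$ independent copies of $\zeta$. Thus
$$\|Y_i\|_{L_k}\ls3\|\zeta\|_{L_k}\ls3\big(\delta+C\sqrt{k/n}\big)\ls C\delta.$$
Together with \eqref{eq:borell}, these bounds give $\|\langle Y,u\rangle\|_{L_p}\simeq\delta\|u\|_1$.

So the projection of $Z_p(\mu_K)$ onto $\R^k$ is equivalent to $\delta B_\infty^k$ up to absolute factors. The body $Z_p(\mu_K)$ is unconditional, and hence this projection is also a section. It follows that $C_q(Z_p(\mu_K))\gr ck^{1/q}\gr cp^{1/q}$, and \eqref{eq:worst} gives the matching upper bound. Applying Theorem~\ref{thm:cotype} to an isotropic linear image of $\mu_K$ completes the proof.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{ALPTJ10}
R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann,
\textit{Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles},
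J. Amer. Math. Soc. \textbf{23} (2010), 535--561.

\bibitem{ALPTJ11}
R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann,
\textit{Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling},
Constr. Approx. \textbf{34} (2011), 61--88.

\bibitem{BKL26}
P. Bizeul, B. Klartag and J. Lehec,
\textit{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture},
arXiv:2610.05474.

\bibitem{BEHW89}
A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth,
\textit{Learnability and the Vapnik--Chervonenkis dimension},
J. ACM \textbf{36} (1989), 929--965.

\bibitem{Br26}
S. Brazitikos,
\textit{A quantitative reverse Harg\'e inequality and applications in convex geometry},
arXiv:2612.43060.

\bibitem{BGVV14}
S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou,
\textit{Geometry of isotropic convex bodies},
Mathematical Surveys and Monographs 196, American Mathematical Society, 2014.

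\bibitem{CFP19}
T. A. Courtade, M. Fathi and A. Pananjady,
\textit{Existence of Stein kernels under a spectral gap, and discrepancy bounds},
Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{55} (2019), 777--790.

\bibitem{DGT09}
N. Dafnis, A. Giannopoulos and A. Tsolomitis,
\textit{Asymptotic shape of a random polytope in a convex body},
J. Funct. Anal. \textbf{257} (2009), 2820--2839.

\bibitem{GG84}
A. Yu. Garnaev and E. D. Gluskin,
\textit{The widths of a Euclidean ball},
Dokl. Akad. Nauk SSSR \textbf{277} (1984), 1048--1052.

\bibitem{GKKMR22}
O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson and H. Rauhut,
\textit{On the geometry of polytopes generated by heavy-tailed random vectors},
Commun. Contemp. Math. \textbf{24} (2022); arXiv:1907.07258.

\bibitem{Hm26}
A. Hmadi,
\textit{Dimension-free cotype for isotropic log-concave random polytope spaces},
arXiv preprint, July 2026.

\bibitem{HT26}
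H. Huang and K. Tikhomirov,
\textit{Cotype of random polytopes},
arXiv:2603.04749.

\bibitem{Kashin77}
B. S. Kashin,
\textit{The widths of certain finite-dimensional sets and classes of smooth functions},
Izv. Akad. Nauk SSSR Ser. Mat. \textbf{41} (1977), 334--351.

\bibitem{Kis76}
S. V. Kislyakov,
\textit{On spaces with ``small'' annihilators},
Zap. Nauchn. Sem. LOMI \textbf{65} (1976), 192--195.

\bibitem{KL25}
B. Klartag and J. Lehec,
\textit{Affirmative resolution of Bourgain's slicing problem using Guan's bound},
Geom. Funct. Anal. \textbf{35} (2025), 1147--1168.

\bibitem{LN20}
R. Lata{\l}a and P. Nayar,
\textit{Hadamard products and bounds on moments of random vectors},
Adv. Math. \textbf{375} (2020), 107414.

\bibitem{LW08}
R. Lata{\l}a and J. O. Wojtaszczyk,
\textit{On the infimum convolution inequality},
Studia Math. \textbf{189} (2008), 147--187.

\bibitem{LT91}
M. Ledoux and M. Talagrand,
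\textit{Probability in Banach Spaces},
Springer, Berlin, 1991.

\bibitem{Paouris06}
G. Paouris,
\textit{Concentration of mass on convex bodies},
Geom. Funct. Anal. \textbf{16} (2006), 1021--1049.

\bibitem{Paouris12}
G. Paouris,
\textit{Small ball probability estimates for log-concave measures},
Trans. Amer. Math. Soc. \textbf{364} (2012), 287--308.

\bibitem{Pisier78}
G. Pisier,
\textit{Une nouvelle classe d'espaces de Banach v\'erifiant le th\'eor\`eme de Grothendieck},
Ann. Inst. Fourier \textbf{28} (1978), 69--90.

\bibitem{Pisier82}
G. Pisier,
\textit{Holomorphic semi-groups and the geometry of Banach spaces},
Ann. of Math. \textbf{115} (1982), 375--392.

\bibitem{Zh26}
H. Zhang,
\textit{Weak and strong moments of log-concave measures},
arXiv:2611.18867.

\bibitem{Zhi24}
N. Zhivotovskiy,
\textit{Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle},
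Electron. J. Probab. \textbf{29} (2024).

\end{thebibliography}

\bigskip

\noindent{\bf Keywords:} Random polytopes; cotype; centroid bodies; Kashin's theorem; log-concave random matrices.

\smallskip

\noindent{\bf 2020 MSC:} Primary 46B06; Secondary 46B07, 46B09, 52A23, 60B20, 60D05.

\end{document}
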